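\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\nI}{\bm{\eta}_{\mathcal I}}
\newcommand{\yI}{\bm{y}_{\mathcal I}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Stability Proof for a Vision-Aided Cascade Observer
for Landing on a Moving Platform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of
Bouazza, Melis, Berkane, Mahony and Hamel for the estimation of a UAV's pose
and velocity relative to a moving platform. Their observer is a complementary
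filter on $\SO(3)$ followed by a Riccati observer. The theorem asserts almost
global asymptotic and local exponential stability when the platform normal and
the bearing are persistently exciting, the platform acceleration is bounded,
and the Riccati weights are bounded and uniformly positive definite. We turn
persistent excitation into a pointwise matrix inequality and use it for both
stages. It yields a Lyapunov function for the attitude error, whose dynamics
are linear in Rodrigues coordinates, and an explicit barrier for the Riccati
equation. The proof needs no observability Gramian, no limit-set analysis and
no cascade theorem. It also shows that convergence occurs exactly when the
initial attitude error is not a half-turn, and that it is then exponential.
\end{abstract}

\noindent\textbf{Keywords:} Nonlinear observers, Persistent excitation, Strict
Lyapunov functions, Riccati equation, UAVs.

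\section{Introduction}

A UAV that lands on a ship or a ground vehicle needs its pose and velocity
relative to a frame that itself rotates and accelerates. Bouazza et al.\
\cite{source} estimate these quantities from one inertial unit on each vehicle
and two visual measurements, the bearing and the normal of the platform. Their
main result \cite[Theorem~1]{source} is that, under persistent excitation of
these two directions, the estimation error is almost globally asymptotically
stable and locally exponentially stable.

Their proof rests on several substantial results. The attitude stage uses the
analysis of time-varying reference directions in
\cite[Proposition~4.6]{trumpf}. The translational stage passes from excitation
to uniform observability by \cite[Lemma~2.7]{hs}, and from there to bounds on
the Riccati solution by \cite[Lemmas~2.5 and~2.6]{hs}. These bounds come from
Kalman--Bucy theory, whose history is reviewed in \cite{bishop}. Input-to-state
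stability then joins the two stages. We know of no other proof of the theorem.
Recent analyses of related observers invoke the same attitude result
\cite{melis} or the same observability and Riccati lemmas \cite{vio}. The
criteria of \cite{berkaneUO} sharpen the observability step and refer to the
classical theory for the Riccati bounds.

Here we prove the theorem without any of these results, by differentiating
explicit quadratic forms. The techniques have the following origins. Berkane
and Tayebi \cite[Theorem~1]{bt} showed that the complementary filter with a
constant weighting matrix is linear in Rodrigues coordinates; see
\cite{markdahl} for related exact solutions on $\SO(n)$. We rederive their
identity for one moving direction. Adding a moving integral of the excitation
to a Lyapunov function is Mazenc's strictification method \cite{mazenc}; see
also \cite{maghenem}. Comparison with subsolutions is a classical tool for
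Riccati equations \cite{aboukandil}. The function $\bm x^\top P^{-1}\bm x$ is
standard \cite{hs}, and it is combined with an attitude term for a local
analysis in \cite{vio}. Our contribution is the observation that the
strictifying matrix also gives an explicit subsolution of the inverse Riccati
equation. One construction then serves both stages, and uniform observability
never has to be established. The separate yaw observer of
\cite[Section~4.4]{source} is not part of the theorem and is not treated.

Section~\ref{sec:prelim} fixes notation and derives the pointwise form of
excitation. Section~\ref{sec:problem} recalls the observer and the hypotheses.
Section~\ref{sec:analysis} states one lemma for each stage and proves the
theorem. Section~\ref{sec:discussion} compares the two proofs and examines the
hypothesis on the weights, and Section~\ref{sec:conclusion} concludes. The two
lemmas are proved in the Appendix.

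\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$\preceq$, $\prec$ for the usual orders on symmetric matrices. For a unit
vector $\bm u\in\mathrm S^2$, let $\pi_{\bm u}=I_3-\bm u\bm u^\top$. The matrix
$\bm p^\times$ is defined by $\bm p^\times\bm q=\bm p\times\bm q$, and
\begin{equation}\label{eq:cross}
(\bm p\times\bm q)^\times=\bm q\bm p^\top-\bm p\bm q^\top .
\end{equation}
Every $E\in\SO(3)$ equals $\exp(\theta\bm u^\times)$ for an angle
$\theta\in[0,\pi]$ and an axis $\bm u\in\mathrm S^2$. The \emph{half-turns},
for which $\theta=\pi$, form a two-dimensional submanifold of $\SO(3)$ and
hence a set of measure zero. If $\theta<\pi$, the \emph{Rodrigues vector} of
$E$ is $\bm z=\tan(\theta/2)\bm u$. Diagonalizing $\bm u^\times$, whose
eigenvalues are $0$ and $\pm i$, gives
\begin{equation}\label{eq:cayley}
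\bm z^\times=I_3-2(I_3+E)^{-1},\qquad
\|I_3-E\|=2\sin(\theta/2)\le2\|\bm z\|.
\end{equation}

\subsection{Stability and Excitation Definitions}

\begin{definition}
An equilibrium is \emph{almost globally asymptotically stable} if it is stable
and attracts every initial state outside a set of measure zero.
\end{definition}

\begin{definition}
A continuous map $\bm u:[0,\infty)\to\mathrm S^2$ is \emph{persistently
exciting}, with constants $\delta,\mu>0$, if
\begin{equation}\label{eq:pe}
\frac1\delta\int_t^{t+\delta}\pi_{\bm u(s)}\,ds\succeq\mu I_3
\qquad\text{for all }t\ge0 .
\end{equation}
\end{definition}

With such a direction we associate, in the manner of \cite{mazenc}, the
symmetric matrix
\[
G_{\bm u}(t):=\delta I_3-\frac1\delta\int_t^{t+\delta}(t+\delta-s)\,
\pi_{\bm u(s)}\,ds .
\]
Differentiation gives
$\dot G_{\bm u}(t)=\pi_{\bm u(t)}-\frac1\delta\int_t^{t+\delta}\pi_{\bm u(s)}ds$.
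From $0\preceq\pi_{\bm u}\preceq I_3$ and \eqref{eq:pe} we obtain
\begin{equation}\label{eq:G}
\tfrac\delta2I_3\preceq G_{\bm u}\preceq\delta I_3,
\qquad
\dot G_{\bm u}\preceq\pi_{\bm u}-\mu I_3 .
\end{equation}
Excitation enters the proof only through \eqref{eq:G}.

\section{Problem description}\label{sec:problem}

The model and the observer are those of \cite{source}. Let $Q_B,Q_T\in\SO(3)$
be the attitudes of the UAV and of the platform, with
$\dot Q_B=Q_B\bm\omega_B^\times$ and $\dot Q_T=Q_T\bm\omega_T^\times$, and let
$\bm a_B,\bm a_T$ be their specific accelerations. The relative attitude is
$R=Q_T^\top Q_B$. The relative position and velocity, written in the UAV frame,
form the vector $\bm\chi=(\bm\xi,\bm v)\in\R^6$. They obey
\[
\dot R=-\bm\omega_T^\times R+R\bm\omega_B^\times,\qquad
\dot{\bm\chi}=A\bm\chi+\begin{bmatrix}0\\ \bm a_B-R^\top\bm a_T\end{bmatrix},
\qquad
A=\begin{bmatrix}-\bm\omega_B^\times&I_3\\0&-\bm\omega_B^\times\end{bmatrix}.
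\]
The camera measures the normal $\bm\eta=R^\top\bm e_3$, where
$\bm e_3=(0,0,1)^\top$, and the bearing $\bm y_\xi=\bm\xi/\|\bm\xi\|$, which
presupposes $\bm\xi\neq0$. The matrix $C=[\,\pi_{\bm y_\xi}\ \ 0\,]$ is thus
known and satisfies $C\bm\chi=0$. For a gain $k_R>0$, the observer is
\begin{align}
\dot{\hat R}&=-\bm\omega_T^\times\hat R+\hat R\bm\omega_B^\times
 +2k_R\big((\hat R\bm\eta)\times\bm e_3\big)^\times\hat R,\notag\\
\dot{\hat{\bm\chi}}&=(A-KC)\hat{\bm\chi}
 +\begin{bmatrix}0\\ \bm a_B-\hat R^\top\bm a_T\end{bmatrix},
 \qquad K=PC^\top D,\notag\\
\dot P&=AP+PA^\top-PC^\top DCP+S,\qquad P(0)\succ0.\label{eq:cre}
\end{align}
The errors $\tilde R=\hat RR^\top$ and $\bm x=\bm\chi-\hat{\bm\chi}$ satisfy
\begin{subequations}\label{eq:err}
\begin{align}
\dot{\tilde R}&=\tilde R\bm\omega_T^\times-\bm\omega_T^\times\tilde R
 +2k_R\big((\tilde R\bm e_3)\times\bm e_3\big)^\times\tilde R,\label{eq:errR}\\
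\dot{\bm x}&=(A-KC)\bm x+\bm r,\qquad
\bm r=\begin{bmatrix}0\\ \hat R^\top(I_3-\tilde R)\bm a_T\end{bmatrix}.
\label{eq:errx}
\end{align}
\end{subequations}
We denote the rotation angle of $\tilde R(t)$ by $\theta(t)\in[0,\pi]$.

\begin{assumption}\label{as}
\leavevmode
\begin{enumerate}
\item[(i)] $\bm\omega_B$ and $\bm\omega_T$ are continuous, and $\bm a_T$ is
measurable with $\|\bm a_T\|\le\bar a$.
\item[(ii)] The inertial directions $\nI=Q_T\bm e_3$ and $\yI=Q_B\bm y_\xi$ are
persistently exciting.
\item[(iii)] The weights $S(t)$ and $D(t)$ are continuous and symmetric, with
all eigenvalues in $[1/\rho,\rho]$ for a constant $\rho\ge1$.
\end{enumerate}
\end{assumption}

We use the same $\delta,\mu$ for both directions. This is no restriction, since
\eqref{eq:pe} persists with constants $(\delta',\mu\delta/\delta')$ for any
$\delta'\ge\delta$. Item (i) asks less than \cite{source}, where the angular
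velocities are also bounded and uniformly continuous. In \cite{source} the
weights are called bounded, continuous and positive definite. Item (iii)
understands positivity uniformly in time, which is the convention of the
Riccati framework used there (see Section~II of the preprint of \cite{hs}).
Section~\ref{sec:weights} shows that the theorem is false if either weight is
only positive definite at each instant.

\section{Cascade observer analysis}\label{sec:analysis}

\subsection{Attitude observer}

In the inertial frame the attitude error is $E=Q_T\tilde RQ_T^\top$, which has
the same angle $\theta$ as $\tilde R$. When $\theta<\pi$, let $\bm z$ be the
Rodrigues vector of $E$, so that $\|\bm z\|=\tan(\theta/2)$.

\begin{lemma}\label{lem:att}
Let Assumption~\ref{as} hold. Along a solution of \eqref{eq:errR}, either
$\theta=\pi$ at all times or $\theta<\pi$ at all times. In the second case
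\begin{equation}\label{eq:z}
\dot{\bm z}=-2k_R\,\pi_{\nI}\bm z,
\end{equation}
and, with $\alpha=1/(4k_R)+2k_R\delta^2/\mu$, the function
$W=\bm z^\top(\alpha I_3+G_{\nI})\bm z$ satisfies
$\dot W\le-\frac\mu2\|\bm z\|^2$.
\end{lemma}

\subsection{Relative position and velocity observer}

From the second stage we need only uniform bounds on $P^{-1}$. The proof traps
this matrix, written in the inertial frame, between a multiple of the identity
and a block matrix built from $G_{\yI}$.

\begin{lemma}\label{lem:ric}
Let Assumption~\ref{as} hold. The solution of \eqref{eq:cre} exists and is
positive definite on $[0,\infty)$. There are constants $m_-,m_+>0$, depending
only on $\delta,\mu,\rho$ and $P(0)$, such that
\[
m_-I_6\preceq P(t)^{-1}\preceq m_+I_6\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\subsection{Cascade observer}

The following statement contains \cite[Theorem~1]{source}.

\begin{theorem}\label{thm}
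Under Assumption~\ref{as}, the equilibrium $(\tilde R,\bm x)=(I_3,0)$ of
\eqref{eq:err} is almost globally asymptotically stable and locally
exponentially stable. Its basin of attraction is exactly
$\{\theta<\pi\}\times\R^6$. Moreover, there are $c,\lambda>0$, depending only on
$k_R,\delta,\mu,\rho,\bar a$ and $P(0)$, such that every solution with
$\theta(t_0)<\pi$ satisfies, for $t\ge t_0\ge0$,
\begin{equation}\label{eq:main}
\tan^2\frac{\theta(t)}2+\|\bm x(t)\|^2\le
c\,e^{-\lambda(t-t_0)}\Big(\tan^2\frac{\theta(t_0)}2+\|\bm x(t_0)\|^2\Big).
\end{equation}
\end{theorem}

\begin{proof}
Solutions exist for all $t\ge t_0$, because $\SO(3)$ is compact, $P$ is defined
globally, and \eqref{eq:errx} is affine in $\bm x$. Suppose $\theta(t_0)<\pi$.
By Lemma~\ref{lem:att}, $\bm z$ is defined at all times, and \eqref{eq:cayley}
gives $\|\bm r\|\le2\bar a\|\bm z\|$.

Set $V=\bm x^\top P^{-1}\bm x$ and $\bm\zeta=P^{-1}\bm x$. By \eqref{eq:cre},
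\eqref{eq:errx}, Young's inequality and Lemma~\ref{lem:ric}, for almost all $t$,
\[
\dot V=-(C\bm x)^\top D\,C\bm x-\bm\zeta^\top S\bm\zeta+2\bm\zeta^\top\bm r
\le-\frac{\|\bm\zeta\|^2}{2\rho}+2\rho\|\bm r\|^2
\le-\frac{m_-^2}{2\rho}\|\bm x\|^2+8\rho\bar a^2\|\bm z\|^2 .
\]
Let $\gamma=2(1+8\rho\bar a^2)/\mu$ and $L=V+\gamma W$. The two lemmas and
\eqref{eq:G} give
\begin{gather*}
\dot L\le-\frac{m_-^2}{2\rho}\|\bm x\|^2-\|\bm z\|^2,\\
m_-\|\bm x\|^2+\gamma\alpha\|\bm z\|^2\le L\le
m_+\|\bm x\|^2+\gamma(\alpha+\delta)\|\bm z\|^2 .
\end{gather*}
Hence $\dot L\le-\lambda L$, and \eqref{eq:main} holds, with
\[
\lambda=\min\Big\{\frac{m_-^2}{2\rho m_+},\frac1{\gamma(\alpha+\delta)}\Big\},
\qquad
c=\frac{\max\{m_+,\gamma(\alpha+\delta)\}}{\min\{m_-,\gamma\alpha\}} .
\]

By \eqref{eq:cayley}, $\|I_3-\tilde R\|\le2\tan(\theta/2)$ for $\theta<\pi$,
and $\tan(\theta/2)\le\|I_3-\tilde R\|$ for $\theta\le2\pi/3$. Thus
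\eqref{eq:main} gives local exponential stability, uniformly in $t_0$, and
convergence from every state with $\theta<\pi$. The remaining states form a set
of measure zero. By Lemma~\ref{lem:att}, solutions starting there keep
$\theta=\pi$ and are not attracted.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the original proof}

The table lists the results imported in \cite{source} and the calculations that
replace them. Apart from matrix algebra and calculus, the present proof uses
only existence, uniqueness and continuation for ordinary differential
equations.

\begin{center}
\begin{tabular}{p{0.48\linewidth}p{0.42\linewidth}}
\toprule
Imported in \cite{source}&Replacement\\
\midrule
Attitude convergence, instability of the other equilibria, and the local rate
\cite[Proposition~4.6]{trumpf}
&The linear equation \eqref{eq:z} and the quadratic form $W$\\[4pt]
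Uniform observability \cite[Lemma~2.7]{hs}
&The pointwise inequality \eqref{eq:N}\\[4pt]
Existence and Gramian bounds for $P$ \cite[Lemmas~2.5 and~2.6]{hs}
&The sign of a derivative at a first contact time\\[4pt]
Input-to-state stability and cascade results
&The sum $V+\gamma W$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Uniform positivity of the weights}\label{sec:weights}

Neither lower bound in Assumption~\ref{as}(iii) can be replaced by positivity
at each instant. This observation is not used in the proof. Take
$\tilde R\equiv I_3$, so that $\bm x(t)=\Phi(t)\bm x(0)$, where $\Phi$ is the
fundamental matrix of $A-KC$. Since $\tr A=0$, Liouville's formula gives
\[
\det\Phi(t)=\exp\Big(-\int_0^t\tr(KC)\,ds\Big).
\]
The transition matrix of $A$ and its inverse grow at most linearly, because in
the inertial frame $A$ is a double integrator. Discarding the quadratic terms
in the equations for $P$ and $P^{-1}$ therefore shows that, for bounded
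positive weights, both matrices exist globally and grow at most polynomially.

If $S=I_6$ and $D=e^{-t}I_3$, then $\tr(KC)$ is integrable. So $\det\Phi$ does
not tend to zero, and the equilibrium is not attractive. If $S=e^{-t}I_6$ and
$D=I_3$, the identity
$\tr(KC)=\frac{d}{dt}\log\det P^{-1}+\tr(SP^{-1})$ gives
$\int_0^t\tr(KC)\,ds=O(\log t)$. So $\det\Phi$ decays at most polynomially, and
the equilibrium is not exponentially stable.

\section{Conclusion}\label{sec:conclusion}

The stability theorem of \cite{source} follows from the pointwise inequality
\eqref{eq:G}, applied once to the platform normal and once to the bearing.
Under Assumption~\ref{as}, this gives an explicit strict Lyapunov function on
the whole basin of attraction, with constants that require no bound on the
angular velocities. The constants were chosen to keep the proof short, and the
rate $\lambda$ is not claimed to be sharp.

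\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:att}]
Write $\bm n=\nI$ and $B=\bm n\bm n^\top$. When $E=Q_T\tilde RQ_T^\top$ is
differentiated along \eqref{eq:errR}, the terms in $\bm\omega_T$ cancel. With
\eqref{eq:cross}, this leaves
\[
\dot E=2k_R\big((E\bm n)\times\bm n\big)^\times E=2k_R(B-EBE).
\]
On an interval where $\theta<\pi$, put $Y=(I_3+E)^{-1}$ and $Z=\bm z^\times$.
By \eqref{eq:cayley}, $2Y=I_3-Z$ and $2YE=2EY=I_3+Z$. Therefore
\[
\dot Z=2Y\dot EY
=k_R\big[(I_3-Z)B(I_3-Z)-(I_3+Z)B(I_3+Z)\big]=-2k_R(ZB+BZ).
\]
By \eqref{eq:cross} again,
\[
ZB+BZ=(\bm z\times\bm n)\bm n^\top-\bm n(\bm z\times\bm n)^\top
=\big(\bm n\times(\bm z\times\bm n)\big)^\times=(\pi_{\bm n}\bm z)^\times,
\]
which proves \eqref{eq:z}. A solution of this linear equation is bounded on
bounded intervals. Since $\|\bm z\|=\tan(\theta/2)$, the angle cannot reach
$\pi$ in finite time, forwards or backwards. This proves the alternative in the
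statement.

Finally, \eqref{eq:z}, \eqref{eq:G} and the value of $\alpha$ give
\begin{align*}
\dot W&=-4k_R\alpha\|\pi_{\bm n}\bm z\|^2+\bm z^\top\dot G_{\bm n}\bm z
 -4k_R\,\bm z^\top G_{\bm n}\pi_{\bm n}\bm z\\
&\le-\mu\|\bm z\|^2+4k_R\delta\|\bm z\|\,\|\pi_{\bm n}\bm z\|
 -\frac{8k_R^2\delta^2}{\mu}\|\pi_{\bm n}\bm z\|^2
\le-\frac\mu2\|\bm z\|^2,
\end{align*}
where the last step is Young's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ric}]
Write $\bm w=(\bm p,\bm q)\in\R^3\times\R^3$, $\Pi=\pi_{\yI}$ and $G=G_{\yI}$.
As in \cite{source}, we pass to the inertial frame with the orthogonal matrix
$U=\operatorname{diag}(Q_B,Q_B)$. An invertible $P$ solves \eqref{eq:cre} if and
only if $M=UP^{-1}U^\top$ solves
\begin{equation}\label{eq:M}
\dot M=-M\bar A-\bar A^\top M+\Gamma-M\bar SM,\qquad
\bar A=\begin{bmatrix}0&I_3\\0&0\end{bmatrix},
\end{equation}
where $\bar S=USU^\top$ and $\Gamma=UC^\top DCU^\top$. The eigenvalues of
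$\bar S$ lie in $[1/\rho,\rho]$. Since $\|CU^\top\bm w\|=\|\Pi\bm p\|$, we also
have $\rho^{-1}\|\Pi\bm p\|^2\le\bm w^\top\Gamma\bm w\le\rho\|\bm w\|^2$. Let
$M$ be the maximal solution of \eqref{eq:M} with
$M(0)=U(0)P(0)^{-1}U(0)^\top$. It is symmetric and continuously differentiable.

\emph{The barrier.} Define
\[
N=\begin{bmatrix}G&-\kappa_1I_3\\-\kappa_1I_3&\kappa_2I_3\end{bmatrix},\qquad
\kappa_1=\frac{\delta^2}\mu+\frac\mu4,\qquad
\kappa_2=\frac{4\kappa_1^2}\delta+\frac\delta4 .
\]
Then $\|N\|\le\nu:=\delta+\kappa_1+\kappa_2$. By \eqref{eq:G} and Young's
inequality,
\begin{align}
\bm w^\top N\bm w
&\ge\tfrac\delta2\|\bm p\|^2-2\kappa_1\|\bm p\|\,\|\bm q\|+\kappa_2\|\bm q\|^2
\ge\tfrac\delta4\|\bm w\|^2,\label{eq:Npos}\\
\bm w^\top(\dot N+2N\bar A)\bm w
&=\bm p^\top\dot G\bm p+2\bm p^\top G\bm q-2\kappa_1\|\bm q\|^2
\le\|\Pi\bm p\|^2-\tfrac\mu2\|\bm w\|^2.\label{eq:N}
\end{align}

\emph{The comparison.} Choose $\varepsilon>0$ small enough and $m_+$ large
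enough that
\[
\varepsilon\le\frac1\rho,\qquad
\varepsilon\rho\nu^2<\frac\mu2,\qquad
\frac{m_+^2}\rho>m_++\rho,\qquad
\varepsilon\nu I_6\prec M(0)\prec m_+I_6 .
\]
We claim that $\varepsilon N\prec M\prec m_+I_6$ as long as $M$ exists. This
holds at time $0$. Suppose it first fails at a time $t>0$. Then one of the
differences $\Delta=M-\varepsilon N$ or $\Delta=m_+I_6-M$ is positive definite
before $t$ and has a unit null vector $\bm w$ at $t$. Consequently
$\bm w^\top\dot\Delta(t)\bm w\le0$.

In the first case $M\bm w=\varepsilon N\bm w$ at time $t$, so \eqref{eq:M} and
\eqref{eq:N} give
\begin{align*}
\bm w^\top\dot\Delta\bm w
&=\bm w^\top\Gamma\bm w-\varepsilon\,\bm w^\top(\dot N+2N\bar A)\bm w
 -\varepsilon^2\bm w^\top N\bar SN\bm w\\
&\ge\Big(\frac1\rho-\varepsilon\Big)\|\Pi\bm p\|^2
 +\varepsilon\Big(\frac\mu2-\varepsilon\rho\nu^2\Big)>0 .
\end{align*}
In the second case $M\bm w=m_+\bm w$, so
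\[
\bm w^\top\dot\Delta\bm w
=m_+^2\,\bm w^\top\bar S\bm w+2m_+\,\bm p^\top\bm q-\bm w^\top\Gamma\bm w
\ge\frac{m_+^2}\rho-m_+-\rho>0 .
\]
Both cases are contradictory, and the claim follows.

By \eqref{eq:Npos}, $m_-I_6\preceq M\preceq m_+I_6$ with
$m_-=\varepsilon\delta/4$. Thus $M$ stays in a compact set of positive definite
matrices and exists on $[0,\infty)$. The matrix $P=U^\top M^{-1}U$ is the
solution of \eqref{eq:cre}, and it satisfies the stated bounds.
\end{proof}

\end{document}
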